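# When Does Synchronization of Piecewise-Smooth Systems Require a Discontinuous Coupling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider connected undirected networks of identical Filippov systems with Lipschitz modes, bounded additive jumps and uniformly transversal switching surfaces. The coupling may act on all state variables. For a single switching surface, or several non-interacting ones, we prove that a continuous coupling can make the synchronization manifold globally asymptotically stable if and only if the agent has no repelling sliding region. In that case one explicit Hölder continuous law synchronizes every graph in finite time, once its gain is large enough. For interacting surfaces we give a sufficient condition. For bounded agents with one surface, we also bound the size of the discontinuity that the coupling needs when repelling sliding is present. For two agents its infimum is exactly the speed at which the surface repels trajectories.

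## I. Introduction

Relays, dry friction and thresholds lead to piecewise-smooth (PWS) models [2], [3], for which the usual arguments for global synchronization break down. With linear diffusive coupling, the asymptotic error can be bounded [4], and exact global convergence is known under one-sided Lipschitz conditions of QUAD type [1], [6]. Master stability functions give local information near periodic orbits [7], [8].

Beyond these settings, exact global results have relied on a discontinuous action, applied at every node [9] or along the edges. The second option was proposed by Coraggio, DeLellis, Hogan and di Bernardo [1]. They proved convergence for two agents and simulated larger networks of Sprott circuits and bistable systems. For the bistable systems, diffusive coupling alone failed at every gain. Convergence for $N$ agents was then proved in [5], the closest earlier work.

In these results a sign term is made large enough to overpower the jumps of the vector field. A continuous coupling cannot do this, because it vanishes as the agents approach each other while the jumps do not. This leaves open whether the discontinuity is really needed.

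*Main contributions.* We work with Lipschitz modes, bounded additive jumps and uniformly transversal surfaces (Assumption 1), and allow coupling through the full state.

- For non-interacting surfaces we prove a dichotomy (Corollary 1). With repelling sliding, no continuous coupling even keeps synchronized agents together. Without it, an explicit continuous coupling gives stable global synchronization in finite time on every connected undirected graph. Degenerate tangencies and non-unique solutions are allowed. In particular, neither the Sprott circuit nor the bistable system of [1] needs a discontinuous coupling.
- The same law works for interacting surfaces under a pointwise variational inequality (Theorem 1).
- For bounded agents with one surface, the least discontinuity needed for stable global finite-time synchronization lies between two graph-dependent multiples of the repulsion speed. For two agents the bounds coincide (Corollary 3).

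The coupling does not oppose the jump. It displaces the agents across the surface so that the jump itself reduces their disagreement.

Several ingredients are classical. Fractional powers are standard in finite-time consensus [11]. Our Lyapunov function contains a Lur'e–Postnikov term (see [12] for nonsmooth versions), and Assumption 2 is a variational inequality of Minty type [13]. The cross-feedback in the coupling is reminiscent of second-order sliding modes [14].

Sections II and III give the model and the preliminaries. Section IV treats continuous couplings, Section V treats repelling agents, and Section VI concludes.

## II. Network model

Let $\mathcal G$ be a connected, undirected, unweighted graph with $N\ge2$ nodes, edge set $\mathcal E$ and algebraic connectivity $\lambda_2$. We study

$$\dot x_i=f(x_i;t)+\sum_{j\sim i}g(x_i,x_j;t),\qquad x_i\in\mathbb R^n,\tag{1}$$

$$f(x;t)=f_0(x;t)+\sum_{k=1}^m b_k(x;t)\operatorname{sign}h_k(x).\tag{2}$$

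A *coupling* is any locally bounded Borel function $g$ with $g(x,y;t)=-g(y,x;t)$. Solutions are understood in Filippov's sense and need not be unique. We write

$$\bar x=\frac1N\sum_i x_i,\qquad e_i=x_i-\bar x,\qquad \rho=\Big(\sum_i\|e_i\|^2\Big)^{1/2}.$$

**Definition 1 (Synchronization).** Network (1)

- *preserves synchrony* if every solution with $\rho(t_0)=0$ has $\rho(t)=0$ at all later times;
- is *globally synchronizable*, as in [1], if every solution extends to all later times and $\rho(t)\to0$;
- is *strongly synchronizable* if there are $C>0$ and $\gamma\in(0,1]$ such that every solution extends to all $t\ge t_0$ and, with $T_0=C\,(\rho(t_0)+\rho(t_0)^\gamma)$,
$$\rho(t)\le T_0\ \text{ for }t\ge t_0,\qquad \rho(t)=0\ \text{ for }t\ge t_0+T_0.$$

The last property implies global asymptotic stability of the manifold $\{\rho=0\}$, which in turn implies the first two.

*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The set $\operatorname{Sign}z$ is $\{\operatorname{sign}z\}$ for $z\ne0$ and $[-1,1]$ for $z=0$. The switching surfaces are $\Sigma_k=\{h_k=0\}$, and $\Sigma=\bigcup_k\Sigma_k$. Relations involving time derivatives hold almost everywhere.

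## III. Mathematical preliminaries

The following assumption is in force throughout.

**Assumption 1.** There are $K\ge1$ and a $1$-Lipschitz function $\mu:\mathbb R^n\to[1,\infty)$ such that:

1. $f_0$ and the $b_k$ are $K$-Lipschitz in $(x,t)$, with $\|f_0(x;t)\|\le K\mu(x)$ and $\|b_k\|\le K$;
2. each $h_k$ is $C^1$, its gradient is $K$-Lipschitz and bounded by $K$, and $\Sigma_k\neq\emptyset$;
3. there are $K$-Lipschitz vector fields $v_1(x),\dots,v_m(x)$, bounded by $K$, such that on $\Sigma_k$ we have $\nabla h_k^{\mathsf T}v_k=1$ and $\nabla h_k^{\mathsf T}v_l=0$ for $l\ne k$.

One can take $\mu=1+\|x\|$ for linear growth and $\mu\equiv1$ for bounded $f$. Item 3 expresses uniform transversality. For $m=1$ it says that $\|\nabla h_1\|$ is bounded below on $\Sigma$. For hyperplanes with independent normals, the $v_k$ can be taken as a dual basis.

For $s\in[-1,1]^m$ put $f_s=f_0+\sum_ks_kb_k$, and define

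$$I(x)=\{k:h_k(x)=0\},\qquad S(x)=\{s:s_k\in\operatorname{Sign}h_k(x)\ \forall k\},\qquad d=\max_x|I(x)|.$$

By the sum rule for Filippov maps, with each edge treated as one summand, every solution of (1) satisfies

$$\dot x_i=f_{s_i}(x_i;t)+\sum_{j\sim i}g_{ij},\qquad s_i\in S(x_i),\qquad g_{ij}=-g_{ji}.\tag{3}$$

Here $g_{ij}$ lies in the closed convex hull of the limit values of $g(\cdot,\cdot;t)$ at $(x_i,x_j)$. We use two standard facts.

**(F1)** The derivative of a Lipschitz function vanishes almost everywhere on its zero set. In particular, $\frac{d}{dt}|h_k(x_i)|=s_{ik}\frac{d}{dt}h_k(x_i)$.

**(F2)** For a locally bounded measurable vector field, Filippov solutions exist locally, and uniform limits of solutions are solutions [3, §7]. Similarly, let $F$ be upper semicontinuous with compact convex values. If equi-Lipschitz curves $X$ converge uniformly and the distance from $(X,\dot X)$ to the graph of $F$ tends to zero almost everywhere, then the limit solves $\dot X\in F(X)$ [15, Ch. 1, §4].

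At a given $(p,t)$ with $p\in\Sigma$, the *normal velocities* are

$$a_k(s)=\nabla h_k(p)^{\mathsf T}f_s(p;t),\qquad k\in I(p),\quad s\in S(p).$$

**Definition 2 (Repelling sliding).** Let $I(p)=\{k\}$, and let $a^\pm$ be the values of $a_k$ at $s_k=\pm1$. The point $(p,t)$ is *repelling* if $a^-<0<a^+$. The *repulsion speed* $R$ of $f$ is the supremum of
$$\min\{a^+,-a^-\}/\|\nabla h_k(p)\|$$
over all repelling points, with $R=0$ if there are none.

**Definition 3 (Non-interacting surfaces).** The surfaces are *non-interacting* if $\nabla h_k^{\mathsf T}b_l=0$ on $\Sigma_k\cap\Sigma_l$ for all $k\ne l$ and all $t$.

This holds trivially for a single surface and for disjoint surfaces.

**Assumption 2.** For every $p\in\Sigma$ and every $t$ there is $s^*\in S(p)$ such that

$$\sum_{k\in I(p)}(s_k-s_k^*)\,a_k(s)\le0\qquad\text{for all }s\in S(p).\tag{4}$$

No continuity of $s^*$ in $(p,t)$ is required.

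**Lemma 1.** *If the surfaces are non-interacting and $R=0$, then Assumption 2 holds. For general surfaces, (4) is solvable at $(p,t)$ in each of the following cases:*

- *no $a_k$ changes sign on $S(p)$;*
- *the matrix $(\nabla h_k^{\mathsf T}b_l)_{k,l\in I(p)}$ has negative semidefinite symmetric part.*

*Proof.* For non-interacting surfaces, $a_k$ is an affine function of $s_k$ alone. The flow of $\sum_{l\in I(p)\setminus\{k\}}v_l$ moves $p$ within $\Sigma_k$ and off all other surfaces. If $a_k(-1)<0<a_k(1)$, continuity would therefore give a repelling point. Hence $a_k$ is nonnegative, nonpositive, or decreasing with a zero in $[-1,1]$. Take $s_k^*$ equal to $1$, $-1$, or that zero, respectively. Every term of (4) is then nonpositive.

The same choice works when no $a_k$ changes sign. In the last case, identify $S(p)$ with $[-1,1]^{I(p)}$. Brouwer's theorem gives a fixed point $s^*$ of $s\mapsto\operatorname{proj}_{S(p)}(s+a(s))$, so $(s-s^*)^{\mathsf T}a(s^*)\le0$ on $S(p)$. Adding $(s-s^*)^{\mathsf T}(a(s)-a(s^*))\le0$ gives (4). ∎

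**Lemma 2.** *There are $\delta_*,C>0$, depending only on $K$ and $m$, with the following property. If $\operatorname{dist}(x,\Sigma_k)\le\delta\le\delta_*$ for all $k$ in a set $I$, then some $p\in\bigcap_{k\in I}\Sigma_k$ satisfies $\|p-x\|\le C\delta$.*

*Proof.* Within distance $1/(4K^2)$ of $\Sigma_k$ we have $\nabla h_k^{\mathsf T}v_k\ge1/2$. From a point at distance $O(\delta)$ from $\Sigma_k$, the flow of $v_k$ or $-v_k$ therefore reaches $\Sigma_k$ in time $O(\delta)$. This flow leaves every other $\Sigma_l$ invariant, since $v_k$ is Lipschitz and tangent to $\Sigma_l$. Apply these flows in succession for $k\in I$. ∎

## IV. Convergence analysis

We first reduce global convergence to an estimate for agents that are close to each other and to $\Sigma$.

**Lemma 3.** *Let $\eta>0$, $0\le\alpha<1$ and $c\lambda_2\ge4(m+1)K$, and suppose that*

$$(y-x)^{\mathsf T}g(x,y;t)\ge\tfrac c2\|y-x\|^2+\eta\|y-x\|^{1+\alpha}.\tag{5}$$

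*Put $C_0=mK\sqrt N$ and $r_c=8C_0/(c\lambda_2)$. Then solutions extend to all later times, $\dot\rho\le C_0$, and the set $\{\rho\le r_c\}$ is forward invariant and is reached in finite time.*

*Moreover, (1) is strongly synchronizable if, for some $T>0$ and $\gamma\in(0,1-\alpha]$, every solution satisfies the following.*

**(H)** *If $0<r\le r_c$, $\rho(t_0)\le r$ and $\operatorname{dist}(\bar x(t_0),\Sigma)\le r$, then $\rho(t)\le r/2$ for some $t\in[t_0,t_0+Tr^\gamma]$.*

*Proof.* Inequality (5) passes to the $g_{ij}$ in (3). Also,

$$\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^{1+\alpha}\ge\Big(\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2\Big)^{\frac{1+\alpha}2}\ge(\lambda_2\rho^2)^{\frac{1+\alpha}2}.\tag{6}$$

Since $\sum_ie_i=0$, we obtain

$$\rho\dot\rho\le\sum_ie_i^{\mathsf T}f_{s_i}(x_i;t)-\tfrac12c\lambda_2\rho^2-\eta(\lambda_2\rho^2)^{\frac{1+\alpha}2}.\tag{7}$$

The sum is at most $K\rho^2+C_0\rho$. Thus $\dot\rho\le C_0-c\lambda_2\rho/4$, which is at most $-C_0$ when $\rho\ge r_c$. The coupling cancels in $\dot{\bar x}$ and $f$ has at most linear growth, so no solution escapes in finite time. This proves the first statements.

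If $\operatorname{dist}(\bar x,\Sigma)>\rho>0$, all the $s_i$ coincide. The sum in (7) is then at most $(m+1)K\rho^2$, so
$$\dot\rho\le-\eta\lambda_2^{(1+\alpha)/2}\rho^\alpha.$$
Starting from $\rho\le r\le r_c$, within time $O(r^{1-\alpha})$ we therefore either have $\rho\le r/2$ or meet the hypotheses of (H). In both cases $\rho\le r/2$ within time $O(r^\gamma)$. Summing over $r,r/2,r/4,\dots$ shows that $\rho$ reaches zero within time $O(r^\gamma)$.

Suppose $\rho(t_1)=0$ and $\rho>0$ on $(t_1,t_2]$. Applying the last bound at a time slightly after $t_1$ produces a zero in $(t_1,t_2)$, which is impossible. So $\rho$ stays at zero. The bound on $\rho$ in Definition 1 follows from $\dot\rho\le C_0$. ∎

### A. A continuous coupling

Write $\xi=(x+y)/2$ and define

$$g(x,y;t)=c\,\mu(\xi)\,\Gamma(\xi;t)\,\psi(y-x),\tag{8}$$

where

$$\psi(z)=z+\|z\|^{\alpha-1}z,\quad\psi(0)=0,\qquad\Gamma=I_n+\varepsilon\sum_{k=1}^mv_kb_k^{\mathsf T}.$$

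Here $\varepsilon>0$ is any constant with $\sup\|\Gamma-I_n\|\le1/2$. For $0<\alpha<1$ this coupling is locally Hölder continuous with exponent $\alpha$. It uses $f_0$ only through the growth bound $\mu$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\alpha\le1/(2d+2)$. For every connected graph there is $c^*$ such that network (1) with coupling (8) is strongly synchronizable for all $c>c^*$.*

*Proof.* Since $z^{\mathsf T}\Gamma z\ge\|z\|^2/2$, inequality (5) holds with $\eta=c/2$. We prove (H) with $T=1$ and $\gamma=1/(d+1)$. Note that $2\alpha\le\gamma\le1-\alpha$.

Below, $C$ and the constants in $O(\cdot)$ depend only on $K,m,\alpha,\varepsilon$ and $\mathcal G$. They do not depend on $c$, $r$, $t_0$ or the solution. Since $r\le r_c$, we can make $r$ as small as needed by taking $c$ large. In particular, we may assume $\rho(t)\le r_c<1$ for $t\ge t_0$. Put

$$x^0=\bar x(t_0),\qquad\mu_0=\mu(x^0),\qquad\hat c=c\mu_0.$$

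*Step 1: the relevant surfaces.* For $j=0,\dots,d$ let

$$\delta_j=r^{1-j\gamma},\qquad I^j=\{k:\operatorname{dist}(x^0,\Sigma_k)\le\delta_j\}.$$

These $d+1$ sets are nested. The first is nonempty by the hypothesis of (H). The last has at most $d$ elements by Lemma 2, because $\delta_d=r^\gamma$ is small. Hence $I^j=I^{j+1}=:I$ for some $j<d$. Put $\delta=\delta_j$ and $\Delta=\delta_{j+1}$, so that

$$r\le\delta=r^\gamma\Delta,\qquad\Delta\le r^\gamma.\tag{9}$$

The closed ball $\mathcal B$ of radius $\Delta$ about $x^0$ meets no $\Sigma_k$ with $k\notin I$. By Lemma 2 and (9), it contains a point $p$ with $I(p)=I$.

While all agents are within distance $1$ of $x^0$, we have $\|\dot{\bar x}\|\le(m+2)K\mu_0$. Together with $\dot\rho\le C_0$, this gives

$$\|x_i(t)-x^0\|\le r+C_1\mu_0(t-t_0),\qquad C_1=(m+2)K+C_0.$$

All agents therefore stay in $\mathcal B$ during $[t_0,t_0+\tau]$, where

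$$\tau=\frac{\Delta}{2C_1\mu_0}\le\Delta.$$

We work on this interval. There $s_i\in S(p)$ for every $i$. Let $s^*$ satisfy (4) at $(p,t_0)$.

*Step 2: the energy of the edges.* Define

$$E=\sum_{\{i,j\}\in\mathcal E}\left(\frac{\|x_i-x_j\|^2}{2}+\frac{\|x_i-x_j\|^{1+\alpha}}{1+\alpha}\right),\qquad w_i=\nabla_{x_i}E=\sum_{j\sim i}\psi(x_i-x_j).$$

We have $\sum_iw_i=0$ and $\|\psi(x_i-x_j)\|\le C\rho^\alpha$. Moreover, $\sum_iw_i^{\mathsf T}e_i$ is at least the left side of (6). The Cauchy–Schwarz inequality gives

$$\sum_i\|w_i\|^2\ge\lambda_2^{1+\alpha}\rho^{2\alpha}.$$

Let $\Gamma_*=\Gamma(p;t_0)$. On $\mathcal B\times[t_0,t_0+\tau]$ we have $\mu\Gamma=\mu_0\Gamma_*+O(\mu_0\Delta)$. The total coupling on agent $i$ is therefore

$$u_i=-\hat c\,\Gamma_*w_i+O(\hat c\Delta\rho^\alpha).\tag{10}$$

Also $f_{s_i}(x_i;t)=f_{s_i}(p;t_0)+O(\Delta)$. In $\dot E=\sum_iw_i^{\mathsf T}\dot x_i$, any part of $\dot x_i$ that is independent of $i$ cancels. This removes $f_0(p;t_0)$ and the terms $s_{ik}b_k(p;t_0)$ with $k\notin I$. Hence, for small $\Delta$,

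$$\dot E\le\Phi-\tfrac14\lambda_2^{1+\alpha}\hat c\rho^{2\alpha}+C\Delta,\qquad\Phi=\sum_i\sum_{k\in I}s_{ik}\,b_k(p;t_0)^{\mathsf T}w_i.\tag{11}$$

The error $O(\hat c\Delta\rho^{2\alpha})$ coming from (10) has been absorbed into the negative term. The term $\Phi$ can be of order $\rho^\alpha$, which is too large to be absorbed. The next step cancels it.

*Step 3: cancelling the jumps.* Define

$$\Lambda=\sum_i\sum_{k\in I}\big(|h_k(x_i)|-s_k^*h_k(x_i)\big)\ge0.$$

By (F1),

$$\dot\Lambda=\sum_i\sum_{k\in I}(s_{ik}-s^*_k)\,\nabla h_k(x_i)^{\mathsf T}\big(f_{s_i}(x_i;t)+u_i\big).$$

We have $\nabla h_k(x_i)^{\mathsf T}f_{s_i}(x_i;t)=a_k(s_i)+O(\mu_0\Delta)$, with $a_k$ evaluated at $(p,t_0)$. By (4), the terms containing $f$ contribute at most $C\mu_0\Delta$.

For $k\in I$, item 3 of Assumption 1 gives

$$\nabla h_k(p)^{\mathsf T}\Gamma_*=\nabla h_k(p)^{\mathsf T}+\varepsilon\,b_k(p;t_0)^{\mathsf T}.$$

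By (10) and $\sum_iw_i=0$, the terms containing $u_i$ therefore contribute

$$-\hat c\varepsilon\Phi-\hat c\sum_{k\in I}\sum_{\{i,j\}\in\mathcal E}(s_{ik}-s_{jk})\,\nabla h_k(p)^{\mathsf T}\psi(x_i-x_j)+O(\hat c\Delta\rho^\alpha).$$

Monotonicity of $\operatorname{Sign}$ gives $(s_{ik}-s_{jk})(h_k(x_i)-h_k(x_j))\ge0$. In addition,

$$\nabla h_k(p)^{\mathsf T}(x_i-x_j)=h_k(x_i)-h_k(x_j)+O(\Delta\|x_i-x_j\|).$$

Since $\psi(z)$ is a positive multiple of $z$, each summand in the double sum is at least $-C\Delta\rho^\alpha$. Using $\mu_0\le\hat c$ and $\rho\le1$, we conclude that

$$\dot\Lambda\le-\hat c\varepsilon\Phi+C\hat c\Delta.\tag{12}$$

*Step 4: conclusion.* Let $W=E+\Lambda/(\varepsilon\hat c)\ge0$. By (11) and (12),

$$\dot W\le-\tfrac14\lambda_2^{1+\alpha}\hat c\rho^{2\alpha}+C\Delta.$$

At $t_0$ we have $E\le Cr$ and $\Lambda\le C\delta$, so $W(t_0)\le C\delta$. Suppose that $\rho>r/2$ throughout $[t_0,t_0+\tau]$. Integrating, dividing by $\tau$ and using (9), we get

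$$\tfrac14\lambda_2^{1+\alpha}\,c\mu_0\,(r/2)^{2\alpha}\le\frac{C\delta}{\tau}+C\Delta\le C\mu_0r^\gamma.$$

Thus $c\le Cr^{\gamma-2\alpha}\le C$, which is false for large $c$. Since $\tau\le r^\gamma$, property (H) holds, and Lemma 3 applies. ∎

### B. The obstruction

We measure the discontinuity of a coupling at synchrony by

$$J(g)=\sup_{p,t}\ \limsup_{(x,y,t')\to(p,p,t)}\|g(x,y;t')\|.$$

By antisymmetry, $J(g)=0$ whenever $g$ is continuous. Let $D$ be the second entry in the nondecreasing list of node degrees of $\mathcal G$.

**Theorem 2.** *Under Assumption 1, if $J(g)<R/D$, then network (1) does not preserve synchrony.*

*Proof.* Choose a repelling point $(p,t_0)$, with $p\in\Sigma_k$, at which
$$\min\{a^+,-a^-\}>DJ(g)\|\nabla h_k(p)\|.$$
Label the nodes so that nodes $1$ and $2$ have degree at most $D$. By (3), there are $\omega>0$ and a neighbourhood of $(p,\dots,p;t_0)$ in which

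$$h_k(x_1)>0\ \Rightarrow\ \tfrac{d}{dt}h_k(x_1)\ge\omega,\qquad h_k(x_2)<0\ \Rightarrow\ \tfrac{d}{dt}h_k(x_2)\le-\omega.$$

Start $x_1$ at $p+\delta\nabla h_k(p)$, $x_2$ at $p-\delta\nabla h_k(p)$, and the other agents at $p$. The velocities are locally bounded, so for small $\delta>0$ the solutions stay in the neighbourhood for a time independent of $\delta$. During that time,
$$h_k(x_1)-h_k(x_2)\ge2\omega(t-t_0).$$
Let $\delta\to0$. By the Arzelà–Ascoli theorem and (F2), a solution with $\rho(t_0)=0$ satisfies the same inequality. ∎

**Corollary 1.** *Let Assumption 1 hold with non-interacting surfaces. The following are equivalent.*

1. *The agent has no repelling point.*
2. *For some connected graph with $N\ge2$ and some continuous coupling, network (1) preserves synchrony.*
3. *For every connected graph, coupling (8) with $\alpha=1/(2d+2)$ makes network (1) strongly synchronizable for all large $c$.*

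*Proof.* Lemma 1 and Theorem 1 give $1\Rightarrow3$. The implication $3\Rightarrow2$ is immediate, and Theorem 2 gives $2\Rightarrow1$. ∎

For relay systems the criterion remains necessary even if one asks only for convergence, with no stability requirement.

**Corollary 2.** *Let $f(x)=Ax+b\operatorname{sign}(\nu^{\mathsf T}x)$ with $\|\nu\|=1$. A continuous time-invariant coupling that makes two such agents globally synchronizable exists if and only if $\nu^{\mathsf T}b\le0$. In that case, (8) with $\alpha=1/4$ and large $c$ makes every connected network strongly synchronizable.*

*Proof.* Sufficiency follows from Lemma 1 and Theorem 1, with $v_1=\nu$ and $\mu=1+\|x\|$.

Now let $\nu^{\mathsf T}b>0$. Since $f$ is odd and $g$ is continuous and antisymmetric, each solution of

$$\dot x=f(x)+g(x,-x)\tag{13}$$

gives a solution $(x_1,x_2)=(x,-x)$ of the network. On a small ball about the origin, $|\nu^{\mathsf T}(Ax+g(x,-x))|\le\nu^{\mathsf T}b/2$. From every point of this ball there is a solution of (13) along which $|\nu^{\mathsf T}x|$ grows at rate at least $\nu^{\mathsf T}b/2$ until it leaves the ball.

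If all solutions tended to zero, we could concatenate returns and exits. This would give a solution that leaves the ball at arbitrarily large times, a contradiction. ∎

### Examples

The bistable system and the Sprott circuit of [1] are relay systems with

$$A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}\qquad\text{and}\qquad A=\begin{bmatrix}0&1&0\\0&0&1\\-1&-1&-0.5\end{bmatrix},$$

respectively. In both, $\nu$ is the first coordinate vector and $b$ is the last, so $\nu^{\mathsf T}b=0$. By Corollary 2, for large $c$ every connected network of either system is strongly synchronizable under

$$g(x,y)=c\Big(1+\tfrac12\|x+y\|\Big)\Big(I_n+\tfrac12\nu b^{\mathsf T}\Big)\Big(y-x+\frac{y-x}{\|y-x\|^{3/4}}\Big).$$

The off-diagonal entry of the inner coupling matrix cannot be dropped. To see this, write $x^{(j)}$ for coordinates. Let $g$ be any continuous time-invariant coupling whose $j$-th component vanishes whenever $x^{(j)}=y^{(j)}$. This includes all componentwise and all direction-preserving laws.

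Near the origin, solutions of (13) in the open positive orthant satisfy $\dot x^{(n)}\ge1/2$. They cannot reach the boundary of the orthant there: at the first such time, the vanishing coordinate of largest index $j$ would have $\dot x^{(j)}=x^{(j+1)}>0$. Letting the initial point tend to zero shows that two agents do not preserve synchrony. This agrees with the failure of diffusive coupling reported in [1] for the bistable system.

More generally, under Assumption 1, Corollary 1 provides a continuous synchronizing coupling whenever each $b_l$ is tangent to each $\Sigma_k$. This covers refracting Filippov systems [10], and mechanical systems whose forces jump across several position thresholds.

## V. Multiplex networks of repelling agents

### A. A discontinuous layer of small amplitude

When $R>0$, Theorem 2 forces a discontinuity. We now show that an amplitude proportional to $R$ suffices, however large the jump of $f$ is.

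In this section $m=1$ and $\mu\equiv1$, and we drop the index $k$. Let

$$\kappa=\max_U\frac{|U|}{|\partial U|}\le N-1,$$

where $U$ ranges over nonempty proper sets of nodes and $\partial U$ is the set of edges leaving $U$. The Lipschitz field $\nu=\nabla h/\max\{\|\nabla h\|,1/K\}$ equals the unit normal on $\Sigma$. As in [1] and [5], we add a discontinuous layer to a diffusive one:

$$g(x,y;t)=cz+\varepsilon\frac z{\|z\|}+c_{\rm d}\,\ell\operatorname{sign}(\ell^{\mathsf T}z),\qquad z=y-x,\quad\ell=\nu+\varepsilon b.\tag{14}$$

Here $\nu$ and $b$ are evaluated at the midpoint, and $g=0$ for $z=0$.

**Theorem 3.** *Let Assumption 1 hold with $m=1$ and $\mu\equiv1$, and let $c_{\rm d}>\kappa R$. For every sufficiently small $\varepsilon>0$ there is $c^*$ such that network (1) with coupling (14) is strongly synchronizable for all $c>c^*$.*

*Proof.* Inequality (5) holds with $\alpha=0$ and $\eta=\varepsilon$. We prove (H) with $\gamma=1$.

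The product $cr_c$ does not depend on $c$. So when $\rho\le r_c$, all speeds $\|\dot x_i\|$ are bounded by a constant $V$ independent of $c$ and of $\varepsilon\in(0,1]$. Set
$$\omega=(c_{\rm d}/\kappa-R)/3,\qquad q=R+\omega,$$
and fix $\varepsilon<1/K$ so small that

$$c_{\rm d}(1-K\varepsilon)^2/\kappa\ge q+\omega,\qquad\varepsilon K(2K+V)\le\omega/2.\tag{15}$$

*Step 1: rescaling.* Fix $T>0$ and suppose that (H) fails along a sequence of gains $c\to\infty$. Along this sequence $r\to0$. Choose $p\in\Sigma$ within distance $r$ of $\bar x(t_0)$, and put
$$X_i(\tau)=\big(x_i(t_0+r\tau)-p\big)/r.$$
These curves are $V$-Lipschitz and $\|X_i(0)\|\le2$.

Pass to a subsequence along which they converge uniformly on $[0,T]$, and along which $cr$, $f_0(p;t_0)$, $b(p;t_0)$ and $\nabla h(p)$ converge. Then $h(x_i)/r\to\nabla h^{\mathsf T}X_i$ uniformly. By (F2), the limit solves a system with constant coefficients:

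$$\dot X_i=f_0+bs_i+\sum_{j\sim i}G_{ij},\qquad s_i\in\operatorname{Sign}(\nu^{\mathsf T}X_i),$$

$$G_{ij}=-G_{ji}\in\hat cZ+\varepsilon\,\partial\|Z\|+c_{\rm d}\,\ell\operatorname{Sign}(\ell^{\mathsf T}Z),\qquad Z=X_j-X_i.$$

Here $\hat c=\lim cr\ge0$, $\partial\|Z\|$ is the subdifferential of the norm, $\|\nu\|=1$ and $\ell=\nu+\varepsilon b$. Definition 2 gives

$$\nu^{\mathsf T}b-|\nu^{\mathsf T}f_0|\le R.\tag{16}$$

From now on $e_i$ and $\rho$ refer to the limit, so $\rho\ge1/2$ on $[0,T]$. We show that this forces $T\le C$, where constants $C$ depend only on $K,R,c_{\rm d},\varepsilon$ and $\mathcal G$. Choosing a larger $T$ at the outset then proves (H) for all large $c$.

*Step 2: two estimates.* Put $\sigma_i=\ell^{\mathsf T}X_i$ and $\beta=\ell^{\mathsf T}b$. Monotonicity of $\operatorname{Sign}$ gives

$$\sum_is_i\,\nu^{\mathsf T}e_i\ge0.\tag{17}$$

If all $\sigma_i$ coincide, then $\varepsilon b^{\mathsf T}e_i=-\nu^{\mathsf T}e_i$, so $\sum_is_ib^{\mathsf T}e_i\le0$. If all $s_i$ coincide, this sum is zero. In either case $\dot\rho\le-\varepsilon\sqrt{\lambda_2}$. Since $\rho(\tau)\le C(1+\tau)$, we obtain:

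**(P)** If all $\sigma_i$ coincide on $[\tau_1,\tau_2]$, or all $s_i$ do, then $\tau_2\le C(1+\tau_1)$.

Let $\bar\sigma$ and $\bar s$ be the averages of the $\sigma_i$ and the $s_i$. Put $\underline\sigma=\min_i\sigma_i$ and $\Theta=\bar\sigma-\underline\sigma\ge0$. We have $\dot{\bar\sigma}=\ell^{\mathsf T}f_0+\beta\bar s$.

When $\Theta>0$, the minimizing nodes form a proper subset $U$, and by (F1) they all satisfy $\dot\sigma_i=\dot{\underline\sigma}$. Average their equations. Edges inside $U$ cancel, and each edge of $\partial U$ contributes at least $c_{\rm d}\|\ell\|^2/|U|$. By (15),

$$\Theta>0\ \Rightarrow\ \dot{\underline\sigma}\ge\ell^{\mathsf T}f_0-|\beta|+q+\omega\quad\text{and}\quad\dot\Theta\le\beta\bar s+|\beta|-q-\omega.\tag{18}$$

*Step 3: the case $\beta\le q/2$.* If $|\beta|\le q/2$, then $\dot\Theta\le-\omega$ whenever $\Theta>0$. So $\Theta=0$ from time $C$ on, and (P) gives $T\le C$.

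If $\beta<-q/2$, let $P=I_n-\ell\ell^{\mathsf T}/(\varepsilon\beta)$. Then $I_n\le P\le CI_n$, $Pb=-\nu/\varepsilon$, and $P\ell$ is a positive multiple of $\ell$. Hence $Z^{\mathsf T}PG_{ij}\ge\varepsilon\|Z\|$ on every edge. By (17), the function $Q=\sum_ie_i^{\mathsf T}Pe_i$ satisfies
$$\dot Q\le-2\varepsilon\sqrt{\lambda_2}\,\rho\le-\sqrt Q/C.$$
Again $T\le C$.

*Step 4: the case $\beta>q/2$.* Changing the signs of $\nu$, $b$ and all $s_i$ leaves the system and $\beta$ unchanged, so we may assume $\nu^{\mathsf T}f_0\ge0$. Then (16) gives $\ell^{\mathsf T}(f_0-b)\ge-R-2K^2\varepsilon$, and (15) yields

$$\ell^{\mathsf T}f_0-\beta+q\ge\varepsilon KV+\omega/2.\tag{19}$$

Put $\zeta_i=\varepsilon b^{\mathsf T}X_i$, so that $s_i\in\operatorname{Sign}(\sigma_i-\zeta_i)$. Let $k\in\{1,\dots,N\}$ be the least integer with $2\beta k/N\ge q$. Let $\zeta_{(k)}$ be the $k$-th smallest of the $\zeta_i$, and put $\chi=\underline\sigma-\zeta_{(k)}$. Both $\zeta_{(k)}$ and $\max_i\zeta_i$ are $\varepsilon KV$-Lipschitz. We make two observations.

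(a) *Wherever $\Theta>0$ or $\chi>0$, both $\chi$ and $\underline\sigma-\max_i\zeta_i$ increase at rate at least $\omega/2$.* For $\Theta>0$ this follows from (18) and (19). If $\Theta=0$ and $\chi>0$, at least $k$ of the $s_i$ equal $1$. By (F1), $\dot{\underline\sigma}=\dot{\bar\sigma}\ge\ell^{\mathsf T}f_0-\beta+q$, and (19) applies again.

(b) *If $\Theta=0$ and $\chi<0$ at some time, then $\Theta$ remains zero for a while.* Near that time all $\sigma_i$ are below $\zeta_{(k)}$, so at least $N-k+1$ of the $s_i$ equal $-1$. Hence $\beta(\bar s+1)<q$, and (18) prevents $\Theta$ from becoming positive.

Let $\tau_*$ be the infimum of the times at which $\chi>0$, with $\tau_*=T$ if there are none. Since $\chi(0)\ge-C$, observation (a) shows that any initial part of $[0,\tau_*)$ on which $\Theta>0$ has length at most $C$.

Once $\Theta$ vanishes in $[0,\tau_*)$, it stays zero until $\tau_*$. Otherwise $\Theta$ would be positive on an interval $(\tau',\tau'')\subset[0,\tau_*)$ with $\Theta(\tau')=0$. Then (b) gives $\chi(\tau')\ge0$, and (a) gives $\chi>0$ on that interval, contrary to the definition of $\tau_*$. By (P), it follows that $\tau_*\le C$.

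After $\tau_*$, observation (a) keeps $\chi$ positive and gives $\underline\sigma>\max_i\zeta_i$ from time $C$ on. All the $s_i$ then equal $1$, and (P) gives $T\le C$. This proves (H), and Lemma 3 applies. ∎

### B. The least discontinuity

Let $J^*$ be the infimum of $J(g)$ over all couplings that make network (1) strongly synchronizable.

**Corollary 3.** *Under Assumption 1 with $m=1$ and $\mu\equiv1$,*

$$R/D\le J^*\le\kappa R.$$

*For two agents, $J^*=R$.*

*Proof.* The lower bound is Theorem 2. Coupling (14) satisfies $J(g)\le\varepsilon+c_{\rm d}(1+K\varepsilon)$. Letting $\varepsilon\to0$ and then $c_{\rm d}\downarrow\kappa R$ in Theorem 3 gives the upper bound. For $N=2$ we have $D=\kappa=1$. ∎

### Example

For real parameters $a$ and $M$, consider the planar agent

$$f(x)=\begin{bmatrix}a+\operatorname{sign}x^{(1)}\\ M\operatorname{sign}x^{(1)}\end{bmatrix}.$$

Its jump has size $2\sqrt{1+M^2}$. For a pair of these agents, Corollary 3 gives
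$$J^*=\max\{1-|a|,0\},$$
whatever the value of $M$. For $|a|\ge1$, including the degenerate value $|a|=1$, the infimum is attained by the continuous coupling (8).

## VI. Conclusion

For agents satisfying Assumption 1 with non-interacting surfaces, stable synchronization requires a discontinuous coupling exactly when the agent has a repelling sliding region. Otherwise a fractional-power law with a suitable inner coupling matrix synchronizes every connected undirected network globally and in finite time. For bounded agents with one surface, the repulsion speed also determines the size of the necessary discontinuity, exactly for two agents and up to graph-dependent factors in general.

The couplings constructed here use the full state and require the jump vectors and surface normals to be known. We have not optimized the gain $c^*$ or the Hölder exponent. Two questions remain open: the exact value of $J^*$ for general graphs, and a necessary and sufficient condition for interacting surfaces.
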